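# The Size of Link-Based Equilibrium Conditions under Nonlinear Road Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the toll is a nonlinear function of the distance driven in a tolling area, the cost of a path is not a sum of link costs. Lawphongpanich and Yin (2012) nevertheless express user equilibrium in link flows for two-part tariffs and, under a zero duality gap assumption, for the maximum of two linear pieces. This paper asks which nondecreasing tolling functions admit small, exact link-based conditions without such an assumption. We consider conditions of Karush-Kuhn-Tucker type whose coefficients do not depend on the travel time and demand functions. Their size is the number of nonnegative variables per origin-destination pair, in the worst case over networks with $m$ links of arbitrary positive lengths.

For functions that are twice differentiable except at finitely many points, the size is polynomial in $m$ if and only if the function is concave and piecewise linear. In that case it is $O(m)$. A negative second derivative at a single point forces size $m^{\Omega(\log m)}$. This bound is tight for tariffs whose per-mile fee decays as a finite sum of exponentials, although these tariffs need only size $O(m^2)$ on series-parallel networks. Every nondecreasing function that is not concave needs size $2^{\Omega(m/\log m)}$, even on series-parallel networks.

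## EXECUTIVE SUMMARY

The findings concern exact equilibrium conditions of the kind just described.

- Tariffs with a cap or with finitely many volume discounts have link-based conditions on every network. One copy of the network per linear piece, plus a toll-free copy, is enough.
- Tariffs with an exponentially declining per-mile fee have conditions of quadratic size on series-parallel networks. On general networks, quasi-polynomial size is both sufficient and necessary in the worst case.
- Three-part tariffs and surcharges for heavy use need conditions of nearly exponential size in the worst case.

## CHAPTER 1: INTRODUCTION

A road toll is nonlinear when it does not grow in proportion to the distance driven. Access fees, caps, volume discounts and free allowances all have this effect. Such tolls complicate traffic assignment because the generalized cost of a path can no longer be split among its links. The usual remedy is to work with path flows, whose number may be exponential in the size of the network.

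Gabriel and Bernstein (1997) and Lo and Chen (2000) formulate user equilibrium (UE) with nonadditive costs as a complementarity problem in path flows. Maruyama and Sumalee (2007) study area-based pricing. Meng et al. (2012) treat nonlinear distance tolls in a cordon by introducing artificial links for the paths inside it, and Florian and Morosan (2014) develop a network model for capped distance-based tolls. The closest work is Lawphongpanich and Yin (2012), whose tolling function is the maximum of two linear pieces. Their Theorem 5.2 gives link-based UE conditions under the assumption that a path-generating integer program has no duality gap. Their Theorem 5.5 dispenses with the assumption when there is only one piece, i.e., for two-part pricing. They set aside the minimum of two pieces because it generally leads to non-convex problems.

This paper determines how far unconditional results such as their Theorem 5.5 extend. We allow any conditions that, like theirs for two-part pricing, pair nonnegative flow variables with linear inequalities in travel times and potentials. The variables may be auxiliary and need not correspond to any network. Table 1.1 lists the resulting bounds on the number of flow variables per origin-destination (OD) pair.

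**Table 1.1: Worst-case size of exact link-based conditions for a fixed nondecreasing tolling function $T$ and $m$ links**

| Tolling function on $(0,\infty)$ | General networks | Series-parallel networks |
|---|---|---|
| Concave, finitely many linear pieces | $O(m)$ | $O(m)$ |
| Exponentially tapered (Chapter 2) | $m^{\Theta(\log m)}$ | $O(m^2)$ |
| $T''<0$ at some point | at least $m^{\Omega(\log m)}$ | not classified here |
| Not concave | at least $2^{\Omega(m/\log m)}$ | at least $2^{\Omega(m/\log m)}$ |

The first row is elementary. It rests on the familiar reading of a concave tariff as a menu of two-part tariffs (Wilson, 1993). The last row is a reduction to a theorem of Göös et al. (2018), and its contribution is that it covers every nondecreasing function that is not concave, continuous or not. The two middle rows are the main technical results. To our knowledge, neither they nor the resulting classification have appeared before.

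Several known ideas enter the proofs. The lower bounds use the factorization method of Yannakakis (1991) and the matrix of Fiorini et al. (2015). The network in Section 5.2 adapts the threefold recursion of Mulmuley and Shah (2001), which simplifies a construction of Carstensen (1983) (see also Gajjar and Radhakrishnan, 2019). Those authors count breakpoints of a parametric shortest path problem. We additionally need the breakpoint paths to lie exactly on a parabola and to reveal products of bits. For the upper bound, the recursion in Section 4.3 was suggested by the token-passing linear program of Alaei et al. (2012) for auctions. It is combined with greedy flow decomposition on series-parallel networks (Bein et al., 1985) and with the path-halving argument of Savitch (1970) and Gusfield (1980).

Chapter 2 introduces the tolling functions. Chapter 3 defines link-based conditions and proves two general lemmas about them. Chapter 4 constructs such conditions, and Chapter 5 bounds their size from below. Chapter 6 combines the results into the classification, and Chapter 7 concludes.

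## CHAPTER 2: NONLINEAR PRICING FUNCTIONS

Throughout, a *tolling function* is a nondecreasing function $T:[0,\infty)\to[0,\infty)$ with $T(0)=0$. Its argument $\ell$ is the distance driven inside the tolling area, and its value is measured in units of time. An access fee appears as a jump at zero. All formulas for $T$ and all statements about its concavity or derivatives refer to $\ell>0$.

A *menu of $n$ two-part tariffs* has the form

$$T(\ell)=\min\{\beta_1+\mu_1\ell,\dots,\beta_n+\mu_n\ell\},\qquad \beta_p,\mu_p\ge 0. \tag{2.1}$$

These are exactly the concave tolling functions with finitely many linear pieces. Indeed, each piece of such a function extends to a line lying above $T\ge0$, so its intercept is nonnegative. Two-part pricing, area-based pricing and capped per-mile fees are special cases.

A *tapered tariff* has the form

$$T(\ell)=\beta+\mu\ell+\sum_{j=1}^J\kappa_j\left(1-e^{-\theta_j\ell}\right),\qquad \beta,\mu\ge0,\quad \kappa_j,\theta_j>0,\quad J\ge1. \tag{2.2}$$

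Its per-mile fee declines smoothly toward $\mu$, and $T''<0$ everywhere.

Finally, $T^{max}(\ell)=\max\{\beta_1+\mu_1\ell,\beta_2+\mu_2\ell\}$ covers three-part tariffs and surcharges for heavy use. It fails to be concave whenever its two pieces have different slopes and cross at a positive distance.

## CHAPTER 3: PATH-BASED AND LINK-BASED USER EQUILIBRIUM CONDITIONS

This chapter fixes the notation and defines the conditions under study. It then gives one lemma for constructing them and one for bounding their size.

### 3.1. Path-based Conditions

The network is a directed graph with link set $\Omega$ and $m=|\Omega|$. Parallel links are allowed. The tolled links form $\Omega^1$ and the others form $\Omega^2$. Link $a$ has length $l_a>0$, and we put $\bar l_a=l_a$ on $\Omega^1$ and $\bar l_a=0$ on $\Omega^2$.

For each OD pair $k\in K$, let $P^k\neq\emptyset$ be its set of simple paths. Path $r$ has incidence vector $\delta_r$, and $w(r)=w^T\delta_r$ for any vector $w$ of link weights. The tolled distance of $r$ is $\ell_r=\bar l(r)$, and its toll is $\tau_r=T(\ell_r)$. Link travel times $s(v)$ are positive, and inverse demands $D_k^{-1}(d_k)$ are finite and nonnegative.

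A flow-demand pair $(v,d)$ is in *tolled UE* if there are path flows $f^k\ge0$ with $v=\sum_k\sum_r f_r^k\delta_r$ and $d_k=\sum_r f_r^k$ such that, for all $k\in K$ and $r\in P^k$,

$$s(v)^T\delta_r+\tau_r\ge D_k^{-1}(d_k),\quad\text{with equality if } f_r^k>0. \tag{3.1}$$

### 3.2. Link-based Systems

A *link-based system of size $N$* for OD pair $k$ consists of real matrices $G^k,H^k$ with $N$ columns and vectors $h^k,g^k\in R^N$. These data may depend on the network, the lengths and $T$, but not on $s(\cdot)$ or $D^{-1}(\cdot)$. The associated conditions ask for vectors $y^k$ and potentials $\rho^k$ such that, for all $k$,

$$y^k\ge0,\qquad G^ky^k=0,\qquad v=\sum_{k'} H^{k'}y^{k'},\qquad d_k=(h^k)^Ty^k, \tag{3.2}$$

$$\omega^k:=g^k+(H^k)^Ts(v)-D_k^{-1}(d_k)\,h^k-(G^k)^T\rho^k\ge0,\qquad (\omega^k)^Ty^k=0. \tag{3.3}$$

Here $G^ky^k=0$ plays the role of flow balance, and $(g^k)^Ty^k$ is the toll revenue. Suppose that each $s_a$ is a continuous nondecreasing function of $v_a$ and each $D_k^{-1}$ is continuous and nonincreasing. Then (3.2)–(3.3) are the Karush-Kuhn-Tucker conditions of the linearly constrained convex program

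$$\min\ \sum_a\int_0^{v_a}s_a(t)\,dt-\sum_k\int_0^{d_k}D_k^{-1}(t)\,dt+\sum_k(g^k)^Ty^k\quad\text{s.t. (3.2)}.$$

The two-part pricing problem $TUE2$ of Lawphongpanich and Yin (2012) has this form. Below, we drop the index $k$ when discussing one OD pair.

A system is *exact* if, when its OD pair is the only one, solvability of (3.2)–(3.3) is equivalent to tolled UE for all $s(\cdot)$ and $D^{-1}(\cdot)$. Let $N_T(m)$ be the least $N$ such that every OD pair in every network with at most $m$ links has an exact system of size at most $N$. Using one variable per path shows that $N_T(m)\le2^m$.

We call a system *faithful* if it has the following two properties.

- **(F1)** For each path $r$ there is $y^r\ge0$ with $Gy^r=0$, $Hy^r=\delta_r$, $h^Ty^r=1$ and $g^Ty^r=\tau_r$.
- **(F2)** For each $y\ge0$ with $Gy=0$ there are path flows $f\ge0$ with $\sum_rf_r=h^Ty$, $\sum_rf_r\delta_r\le Hy$ and $\sum_rf_r\tau_r\le g^Ty$.

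Thus, a faithful system represents every path at its true toll, and none of its solutions is cheaper than an actual routing.

**Lemma 3.1:** If each OD pair has a faithful system, then $(v,d)$ is in tolled UE if and only if (3.2)–(3.3) have a solution. In particular, faithful systems are exact.

**Proof:** Write $s=s(v)$ and, for the OD pair under consideration, $\pi=D^{-1}(d)$. Put $c=g+H^Ts-\pi h$. If $y\ge0$, $Gy=0$ and $f$ is as in (F2), then

$$c^Ty\ \ge\ \sum_rf_r\,(s(r)+\tau_r-\pi)+s^T\Big(Hy-\sum_rf_r\delta_r\Big). \tag{3.4}$$

Assume that (3.2)–(3.3) hold. By (F1), $0\le\omega^Ty^r=s(r)+\tau_r-\pi$ for each path $r$. All terms on the right of (3.4) are therefore nonnegative, while the left side equals $\omega^Ty=0$. Hence all these terms vanish. Because $s>0$, we get $Hy=\sum_rf_r\delta_r$, and (3.1) holds.

Conversely, assume (3.1). By (3.4), $c^Ty\ge0$ for every $y\ge0$ with $Gy=0$. Farkas' lemma then yields $\rho$ with $\omega=c-G^T\rho\ge0$. For the equilibrium path flows $f$, the vector $y=\sum_rf_ry^r$ satisfies (3.2) and $\omega^Ty=\sum_rf_r(s(r)+\tau_r-\pi)=0$. □

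A *regret matrix* of an OD pair has finitely many rows, indexed by positive vectors $s$, and columns indexed by some of its paths. Its entries are

$$s(r)+\tau_r-\min_{r'\in P^k}\{s(r')+\tau_{r'}\}.$$

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 3.2:** If an OD pair has an exact system of size $N$, then each of its regret matrices has nonnegative rank at most $N$.

**Proof:** We use only constant travel time and inverse demand functions. Given a path $r$, choose $s>0$ so that $r$ has least cost, e.g., by making $s$ very large off $r$. Let $D^{-1}\equiv s(r)+\tau_r$. Then $(\delta_r,1)$ is in tolled UE. Hence there is $y^r\ge0$ with $Gy^r=0$, $Hy^r=\delta_r$ and $h^Ty^r=1$. Complementarity in (3.3) gives $g^Ty^r=\tau_r$.

Now take any $s>0$ and let $D^{-1}$ equal the least path cost. Then $(0,0)$ is in tolled UE, so (3.3) provides a vector $\omega^s\ge0$ in $R^N$. The product $(\omega^s)^Ty^r$ equals the entry of the regret matrix in row $s$ and column $r$. □

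## CHAPTER 4: CONSTRUCTING LINK-BASED CONDITIONS

Section 4.1 treats menus of two-part tariffs. Section 4.2 develops a property of flows on series-parallel networks, and Section 4.3 applies it to tapered tariffs.

### 4.1. Menus of Two-part Tariffs

Let $A$ be the node-arc incidence matrix. Let $E_k$ have entry $1$ at the origin of OD pair $k$, entry $-1$ at its destination, and zeros elsewhere. We divide the users into classes $p=0,1,\dots,n$. Class $p\ge1$ pays the $p$-th tariff in (2.1) and may use every link. Class $0$ has $\beta_0=\mu_0=0$ and may use only $\Omega^2$.

**Theorem 4.1:** Let $T$ be given by (2.1). On any network, $(v,d)$ is in tolled UE if and only if there are $x^{kp}\ge0$, $\sigma_{kp}\ge0$ and $\rho^{kp}$, with $x^{k0}=0$ on $\Omega^1$, such that

$$Ax^{kp}=\sigma_{kp}E_k,\qquad v=\sum_{k,p}x^{kp},\qquad d_k=\sum_p\sigma_{kp},$$

$$\mu_p\bar l_a+s_a(v)-(\rho_i^{kp}-\rho_j^{kp})\ge0,\quad\text{with equality if } x_a^{kp}>0,$$

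$$\beta_p+E_k^T\rho^{kp}\ge D_k^{-1}(d_k),\quad\text{with equality if }\sigma_{kp}>0,$$

for all $k$, all $p$, and all links $a$ from $i$ to $j$ available to class $p$. Consequently, $N_T(m)\le(n+1)(m+1)$.

**Proof:** These are (3.2)–(3.3) for the system with variables $(x^p,\sigma_p)_p$ and revenue $\sum_p(\beta_p\sigma_p+\mu_p\bar l^{\,T}x^p)$. For (F1), assign a toll-free path to class $0$ and any other path to a class attaining the minimum in (2.1). For (F2), decompose each $x^p$ into paths and cycles and discard the cycles. Every path $r$ available to class $p$ has $\tau_r\le\beta_p+\mu_p\ell_r$. Lemma 3.1 now applies. □

### 4.2. Flows on Series-Parallel Networks

A *series-parallel network* is a single link, or the series composition $M_1\circ M_2$ or parallel composition $M_1\|M_2$ of two series-parallel networks. Its paths and flows run between its two terminals, which form the OD pair. We fix one decomposition of each such network, and $|x|$ denotes the value of a flow $x$.

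For link weights $w$ and a flow $x$, define the *profile* $q_{w,x}$, a nonincreasing right-continuous step function on $[0,|x|)$, as follows.

- For a single link $a$, it is the constant $w_a$.
- For a series composition, it is the sum of the two profiles.
- For a parallel composition, it is the nonincreasing rearrangement of the two profiles placed side by side.

By induction, there is a piecewise constant family of paths $r(t)$ with

$$x=\int_0^{|x|}\delta_{r(t)}\,dt,\qquad w(r(t))=q_{w,x}(t). \tag{4.1}$$

To obtain it, concatenate the two paths at each $t$ in the series case, and merge the two families by weight in the parallel case. It follows that $w^Tx=\int q_{w,x}$. Also, $q_{\theta w,x}=\theta q_{w,x}$ for $\theta>0$.

The next lemma is the dual form of the north-west corner rule (Hoffman, 1963). A *chain* in $R^2$ is a set that is totally ordered componentwise.

**Lemma 4.2:** Let $U,V\subset R$ be finite and nonempty. Let $F:R^2\to R$ be such that $F(\xi,\zeta')-F(\xi,\zeta)$ is nondecreasing in $\xi$ whenever $\zeta\le\zeta'$. Assume that $F(\cdot,\zeta)$ for $\zeta\in V$ and $F(\xi,\cdot)$ for $\xi\in U$ are convex and nondecreasing. Then, for every chain $C\subseteq U\times V$, there are convex nondecreasing $\Phi_1,\Phi_2:R\to R$ such that $\Phi_1(\xi)+\Phi_2(\zeta)\ge F(\xi,\zeta)$ on $U\times V$, with equality on $C$.

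**Proof:** Extend $C$ to a maximal chain in $U\times V$. This is a staircase, and each of its steps moves one coordinate to its next value. We can therefore define $\phi$ on $U$ and $\psi$ on $V$, one value at a time, so that $\phi(\xi)+\psi(\zeta)=F(\xi,\zeta)$ along the staircase.

Take $(\xi,\zeta)\in U\times V$ and a point $(\xi,\zeta_0)$ on the staircase. If $\zeta\ge\zeta_0$, climb the staircase until the second coordinate is $\zeta$. Each step in the second coordinate occurs at a first coordinate of at least $\xi$, so

$$\psi(\zeta)-\psi(\zeta_0)\ge F(\xi,\zeta)-F(\xi,\zeta_0).$$

If $\zeta<\zeta_0$, descend instead. The steps then occur at first coordinates of at most $\xi$, and the same inequality follows. Hence $\phi+\psi\ge F$ on $U\times V$.

The functions

$$\Phi_1(\xi)=\max_{\zeta\in V}\{F(\xi,\zeta)-\psi(\zeta)\},\qquad \Phi_2(\zeta)=\max_{\xi\in U}\{F(\xi,\zeta)-\phi(\xi)\}$$

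are convex and nondecreasing. They agree with $\phi$ on $U$ and $\psi$ on $V$, because every value in $U$ or $V$ occurs on the staircase. □

**Lemma 4.3:** Let $M$ be series-parallel, with weights $w$ and a flow $x$.

(i) For every convex nondecreasing $\Phi:R\to R$, there are weights $c$ such that $c(r)\ge\Phi(w(r))$ for all paths $r$, and $q_{c,x}=\Phi(q_{w,x})$.

(ii) Let $\Pi$ be another series-parallel network, with a flow $z$ of value $|x|$ and weights $\alpha$ satisfying $\alpha(r_0)\ge0$ on all its paths $r_0$. Then there are weights $c$ on $\Pi\circ M$ such that $c(r_0r)\ge\alpha(r_0)e^{w(r)}$ for all paths $r_0r$, and $q_{c,(z,x)}=q_{\alpha,z}\exp(q_{w,x})$.

**Proof:** We prove (i) by induction on $M$. For a single link, take $c_a=\Phi(w_a)$. For a parallel composition, use the same $\Phi$ on both parts, and note that rearrangement commutes with a nondecreasing function.

For $M_1\circ M_2$, let $U$ and $V$ be the sets of path weights in the two parts. Both profiles are nonincreasing, so the points $(q_{w,x_1}(t),q_{w,x_2}(t))$ form a chain, which lies in $U\times V$ by (4.1). Apply Lemma 4.2 with $F(\xi,\zeta)=\Phi(\xi+\zeta)$. Then apply the induction hypothesis to $M_1$ with $\Phi_1$ and to $M_2$ with $\Phi_2$. The resulting weights satisfy

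$$c(r_1r_2)\ge\Phi_1(w(r_1))+\Phi_2(w(r_2))\ge\Phi(w(r_1r_2)),$$

and their profile is $\Phi_1(q_{w,x_1})+\Phi_2(q_{w,x_2})=\Phi(q_{w,x})$.

For (ii), let $U\subset[0,\infty)$ and $V$ be the sets of path weights in $\Pi$ and $M$. Apply Lemma 4.2 to $F(\xi,\zeta)=\xi e^\zeta$ and the chain $(q_{\alpha,z}(t),q_{w,x}(t))$. Then apply (i) to $\Pi$ with $\Phi_1$ and to $M$ with $\Phi_2$. □

### 4.3. Tapered Tariffs

Fix weights $w$. For series-parallel networks $\Pi$ and $M$, we define a cone $\mathcal K(\Pi,M)$ of triples $(z,x,z')$. In each triple, $z$ and $z'$ are flows on $\Pi$, $x$ is a flow on $M$, and $|z|=|x|$. Informally, $z$ describes the earlier part of the trips that cross $M$, and $z'$ is what remains of $z$ after each trip is discounted by $e^{w(r)}$ for its path $r$ in $M$. The definition is recursive.

- If $M$ is a single link $a$, then $z'=e^{w_a}z$.
- If $M=M_1\|M_2$ and $x=(x_1,x_2)$, then $z=z_1+z_2$ and $z'=z_1'+z_2'$ for some $(z_i,x_i,z_i')\in\mathcal K(\Pi,M_i)$, $i=1,2$.
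- If $M=M_1\circ M_2$ and $x=(x_1,x_2)$, then there is a flow $(\tilde z,\tilde x)$ on $\Pi\circ M_1$ with
$$\big((z,x_1),\,x_2,\,(\tilde z,\tilde x)\big)\in\mathcal K(\Pi\circ M_1,M_2),\qquad(\tilde z,\tilde x,z')\in\mathcal K(\Pi,M_1).$$

The recursion lets each stage split its flows in a new way. Part (ii) below shows that this freedom cannot beat the single decomposition (4.1).

**Lemma 4.4:** (i) For paths $r_0$ of $\Pi$ and $r$ of $M$, the triple $(\delta_{r_0},\delta_r,e^{w(r)}\delta_{r_0})$ lies in $\mathcal K(\Pi,M)$.

(ii) If $(z,x,z')\in\mathcal K(\Pi,M)$ and $\alpha(r_0)\ge0$ on all paths of $\Pi$, then

$$\alpha^Tz'\le I(\alpha,z,x):=\int_0^{|x|}q_{\alpha,z}(t)\exp(q_{w,x}(t))\,dt.$$

**Proof:** Both parts use induction on $M$, with $\Pi$ arbitrary. Part (i) is immediate for a single link. In the parallel case, give the unused branch the zero triple. In the series case, with $r=r_1r_2$, take $(\tilde z,\tilde x)=e^{w(r_2)}(\delta_{r_0},\delta_{r_1})$.

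For (ii), first suppose that weights $c$ satisfy $c(r_0r)\ge\alpha(r_0)e^{w(r)}$ on all paths of a series composition. Integrating this inequality along the decompositions (4.1) gives

$$I(\alpha,\hat z,\hat x)\le c^T(\hat z,\hat x) \tag{4.2}$$

for every flow $(\hat z,\hat x)$ on that composition.

If $M$ is a single link, then $\alpha^Tz'=e^{w_a}\alpha^Tz=I(\alpha,z,x)$.

If $M=M_1\|M_2$, take $c$ from Lemma 4.3(ii) for $(\Pi,M,z,x)$. The induction hypothesis and (4.2) give

$$\alpha^Tz'\le I(\alpha,z_1,x_1)+I(\alpha,z_2,x_2)\le c^T(z,x)=\int q_{c,(z,x)}=I(\alpha,z,x).$$

If $M=M_1\circ M_2$, take $c$ from Lemma 4.3(ii) for $(\Pi,M_1,z,x_1)$. Then $c$ is nonnegative on all paths of $\Pi\circ M_1$, and

$$\begin{aligned}
\alpha^Tz'&\le I(\alpha,\tilde z,\tilde x)\le c^T(\tilde z,\tilde x)\le\int q_{c,(z,x_1)}\exp(q_{w,x_2})\\
&=\int q_{\alpha,z}\exp(q_{w,x_1}+q_{w,x_2})=I(\alpha,z,x).
\end{aligned}$$

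The three inequalities are, in order, the induction hypothesis for $M_1$, inequality (4.2), and the induction hypothesis for $M_2$ with the network $\Pi\circ M_1$ and the weights $c$. □

**Theorem 4.5:** Let $T$ be given by (2.2). A series-parallel network with $m$ links has a faithful system of size at most $4Jm^2+m+1$. Every OD pair in an arbitrary network with $m$ links has a faithful system of size $J\,m^{O(\log m)}$.

**Proof:** Let $\bar T$ be the right side of (2.2), now including $\ell=0$. It is nondecreasing and satisfies $\bar T\ge T$. It suffices to construct a system that is faithful for the charges $\bar T(\ell_r)$. Adding the toll-free class $0$ of Section 4.1, with at most $m+1$ variables, then makes it faithful for $T$.

Suppose first that the network $M$ is series-parallel. Let $\Pi$ be a single artificial link, and let $\mathcal K_j$ be the cone $\mathcal K(\Pi,M)$ for the weights $-\theta_j\bar l$. The system requires $(|x|,x,u_j)\in\mathcal K_j$ for $j=1,\dots,J$. Its link flow is $x$, its demand is $|x|$, and its revenue is

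$$\beta|x|+\mu\,\bar l^{\,T}x+\sum_j\kappa_j(|x|-u_j).$$

The decomposition of $M$ has $2m-1$ subnetworks. For each $j$, each subnetwork carries one triple with at most $2m+1$ nonnegative entries. All constraints are homogeneous linear equations, so the size is less than $4Jm^2$.

Lemma 4.4(i) gives (F1). For (F2), take the paths $r(t)$ in (4.1) for the weights $-\bar l$. The same family realizes the profile for every $-\theta_j\bar l$. Lemma 4.4(ii) with $\alpha=1$ therefore gives $u_j\le\int\exp(-\theta_j\ell_{r(t)})\,dt$ for every $j$. Hence the revenue is at least $\int\bar T(\ell_{r(t)})\,dt$.

Now consider an arbitrary network with $\nu\le2m$ non-isolated nodes. Let $M_0(i,j)$ be the parallel composition of all links from $i$ to $j$, together with an artificial untolled link if $i=j$. Let $M_{t+1}(i,j)$ be the parallel composition, over all nodes $p$, of fresh copies of $M_t(i,p)\circ M_t(p,j)$. Terms with an empty factor are omitted. The paths of $M_t(i,j)$ represent exactly the walks from $i$ to $j$ with at most $2^t$ links, and $M_t(i,j)$ has at most $(m+1)(2\nu)^t$ links.

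Apply the series-parallel construction to $M_t$ for the given OD pair, with $t=\lceil\log_2\nu\rceil$. Let $H$ add up the flows on all copies of each original link. Every simple path is represented, which gives (F1). Every walk contains a simple path with the same ends, and the charge of that path is no larger. This gives (F2). □

By Lemma 3.1, these systems characterize tolled UE for any number of OD pairs, with no assumption on duality gaps or on the monotonicity of $s(\cdot)$.

## CHAPTER 5: LOWER BOUNDS ON THE SIZE OF LINK-BASED CONDITIONS

This chapter constructs networks whose regret matrices have large nonnegative rank. Each network has one OD pair, and all of its links are tolled.

### 5.1. Known Results on Nonnegative Rank

We use two results from the literature.

**(R1)** The matrix with entries $(1-\xi^T\zeta)^2$, for $\xi,\zeta\in\{0,1\}^n$, has nonnegative rank at least $1.5^n$. This follows from the rectangle covering bound of Kaibel and Weltge (2015).

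**(R2)** The *slack matrix* of a polytope lists the slack of each facet inequality at each vertex. Its nonnegative rank equals the extension complexity of the polytope (Yannakakis, 1991). Let $X(n)$ be the largest such rank among stable set polytopes of graphs with at most $n$ nodes and edges in total. Göös et al. (2018, Theorem 1 and the remark following it) give bounded-degree graphs showing that $X(n)\ge2^{\Omega(n/\log n)}$.

We also use the fact that matrices of a fixed format with nonnegative rank at most $N$ form a closed set. To see this, scale each column of the left factor to have sum one. Along a convergent sequence of matrices, both factors then stay bounded and have a convergent subsequence.

### 5.2. Tolling Functions with Curvature

Near a point where $T''<0$, the tolling function resembles a downward parabola. The following network exploits that shape.

**Lemma 5.1:** For every integer $n\ge1$, there is an acyclic network with at most $576^n$ links, in which all OD paths have the same number of links, with the following properties.

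(i) There are link weights $\lambda\ge0$ and $c$ such that $c(r)\ge\lambda(r)^2$ for every path. Equality holds exactly on a family of paths $r_\zeta$, $\zeta\in\{0,1\}^{n^2}$.

(ii) For every polynomial $Q$ of degree at most two in $n^2$ variables, there are link weights $\varphi$ with $\varphi(r_\zeta)=Q(\zeta)$ for all $\zeta$.

**Proof:** *Step 1: A word and its readings.* Let $W_0$ be the empty word, and let

$$W_j=W_{j-1}\,(j,+1)\,W_{j-1}\,(j,-1)\,W_{j-1}.$$

The word $W_n$ has $L=3^n-1$ positions. Position $t$ carries a *level* in $\{1,\dots,n\}$ and a sign $\sigma_t$. Let $I_j$ be the set of positions of level $j$.

A *reading* $z$ assigns a digit $z_t\in\{0,\dots,2^n-1\}$ to each position. Its running sums are $b_t=\sum_{t'<t}\sigma_{t'}z_{t'}$. Let $\bar z_j$ and $V_j$ be the mean and variance of the digits on $I_j$. Level $j$ is *uniform* if $V_j=0$, and the reading is uniform if all levels are.

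For $0<\varepsilon<2^{-n}$, put $\lambda_t=\varepsilon^j/|I_j|$ for $t\in I_j$, and define

$$\lambda(z)=\sum_t\lambda_tz_t=\sum_j\varepsilon^j\bar z_j,\qquad\lambda_{>j}(z)=\sum_{i>j}\varepsilon^i\bar z_i.$$

Because $\varepsilon<2^{-n}$, distinct uniform readings have distinct values of $\lambda(z)$.

*Step 2: Recovering $\lambda_{>j}$ from running sums.* Fix $j$. The word $W_n$ consists of $3^{n-j}$ copies of $W_j$ separated by single letters. The positions $t_1<t_2<\cdots$ of these separators are exactly the positions of level greater than $j$. Let $p_u$ be the position of the unique letter $(j,+1)$ in the $u$-th copy.

The positions $p_u,\dots,p_{u+1}-1$ consist of a suffix of $W_j$, the separator $t_u$, and the complementary prefix of $W_j$. At each level, $W_j$ has equally many letters of each sign. Thus, if levels $1,\dots,j$ are uniform, then $b_{p_{u+1}}-b_{p_u}=\sigma_{t_u}z_{t_u}$, and consequently

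$$\lambda_{>j}(z)=\sum_u\lambda_{t_u}\sigma_{t_u}(b_{p_{u+1}}-b_{p_u})=\sum_{t\in I_j}\gamma_tb_t. \tag{5.1}$$

The constants $\gamma_t$ are obtained by collecting the coefficients of each $b_{p_u}$, with $\gamma_t=0$ at the other positions of $I_j$. They do not depend on $z$, and $|\gamma_t|\le2\varepsilon^{j+1}$.

*Step 3: The cost of a reading.* Define

$$c(z)=\sum_j\sum_{t\in I_j}\left(\frac{\varepsilon^{2j}z_t^2}{|I_j|}+2\varepsilon^j\gamma_tb_tz_t\right). \tag{5.2}$$

Since $\lambda(z)^2=\sum_j(\varepsilon^{2j}\bar z_j^2+2\varepsilon^j\bar z_j\lambda_{>j}(z))$, we have $c(z)-\lambda(z)^2=\sum_j\Delta_j$, where

$$\Delta_j=\varepsilon^{2j}V_j+2\varepsilon^j\Big(\sum_{t\in I_j}\gamma_tb_tz_t-\bar z_j\lambda_{>j}(z)\Big).$$

By (5.1), $\Delta_j=0$ if levels $1,\dots,j$ are uniform. For every reading, $\Delta_j=\varepsilon^{2j}V_j+O(\varepsilon^{2j+1})$, with a constant depending only on $n$.

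Hence $c(z)=\lambda(z)^2$ for uniform readings. If $i$ is the first level that is not uniform, then

$$c(z)-\lambda(z)^2=\varepsilon^{2i}V_i+O(\varepsilon^{2i+1}),\qquad V_i>0.$$

There are finitely many readings, so we can fix $\varepsilon$ such that $c(z)>\lambda(z)^2$ for all non-uniform ones.

*Step 4: The network.* For each $(i,j)\in\{1,\dots,n\}^2$, build a block $B_{ij}$ with layers $t=1,\dots,L+1$. A node in layer $t$ records $b_t$ and the digits at the first position of level $i$ and the first position of level $j$. A digit is recorded as zero until it has been read. Layer $1$ has one node, and only nodes reachable from it are kept.

For $t\le L$, one link leaves each node of layer $t$ for each value of $z_t$. Its two weights are $\lambda_tz_t$ and the $t$-th term of (5.2). The latter depends only on $t$, $b_t$ and $z_t$. Each node of the last layer is joined to the end of the block by a *closing link* with both weights zero. The paths of the block correspond to the readings, and the block has at most

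$$(L+1)(2L\,2^n+1)\,4^n\,2^n\le2\cdot144^n$$

links.

Place the $n^2$ blocks in series and multiply all $c$-weights by $n^2$. The network has at most $2n^2\,144^n\le576^n$ links. A path $r$ is a sequence of readings $z^1,\dots,z^{n^2}$. By Step 3 and the Cauchy-Schwarz inequality,

$$c(r)=n^2\sum_uc(z^u)\ge n^2\sum_u\lambda(z^u)^2\ge\lambda(r)^2.$$

Equality holds exactly when all readings are uniform and have the same $\lambda$-value, i.e., when they are one and the same uniform reading. Such a reading is specified by $n$ digits of $n$ bits each. These bits form the index $\zeta$, which proves (i).

A monomial of degree at most two in $\zeta$ depends on the digits of at most two levels, say $i$ and $j$. The closing link used in $B_{ij}$ determines both digits, so the value of the monomial can be placed on that link. Summing over the monomials proves (ii). □

**Theorem 5.2:** If $T''(\ell_0)$ exists and is negative for some $\ell_0>0$, then $N_T(600^n)\ge1.5^{n^2}-1$ for all $n\ge1$. In particular, $N_T(m)\ge m^{\Omega(\log m)}$, and the bound holds on acyclic networks.

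**Proof:** Take the network of Lemma 5.1, and let $L'$ be the number of links on each path. For each nonzero $\xi\in\{0,1\}^{n^2}$, choose weights $\varphi^\xi$ with $\varphi^\xi(r_\zeta)=(1-\xi^T\zeta)^2$. By Lemma 5.1(i), there is $\Gamma>0$ such that

$$Z_\xi(r):=\Gamma\big(c(r)-\lambda(r)^2\big)+\varphi^\xi(r)\ge0$$

for all $\xi$ and all paths $r$. Moreover, $\min_rZ_\xi(r)=0$, because $\xi^T\zeta=1$ for some $\zeta$.

For small $\eta>0$, give link $a$ the length $\eta(\lambda_a+1)$, and add an initial link of length $\ell_0-\eta L'$. The network now has at most $600^n$ links, and $\ell_r=\ell_0+\eta\lambda(r)$. With $\kappa=-T''(\ell_0)/2>0$, Taylor's theorem gives

$$\tau_r=T(\ell_0)+\eta T'(\ell_0)\lambda(r)-\kappa\eta^2\lambda(r)^2+o(\eta^2).$$

Define travel times $s^\xi$ to be $1$ on the initial link and

$$s_a^\xi=1-\eta T'(\ell_0)\lambda_a+\kappa\eta^2\big(c_a+\varphi_a^\xi/\Gamma\big)$$

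on the other links. They are positive for small $\eta$, and

$$s^\xi(r)+\tau_r=L'+1+T(\ell_0)+\frac{\kappa\eta^2}{\Gamma}\big(Z_\xi(r)+o(1)\big).$$

The error is uniform over the finitely many pairs $(\xi,r)$.

Consider the regret matrix with rows $s^\xi$ and columns $r_\zeta$. After multiplication by $\Gamma/(\kappa\eta^2)$, it converges as $\eta\to0$ to the matrix in (R1) for $n^2$ bits, without the row $\xi=0$. That limit has nonnegative rank at least $1.5^{n^2}-1$. By closedness, so does the regret matrix for some $\eta>0$. Lemma 3.2 gives the first claim, and $n=\lfloor\log_{600}m\rfloor$ gives the second. □

### 5.3. Tolling Functions That Are Not Concave

A failure of concavity makes one distance strictly preferable to its neighbours on a grid, once a linear term is removed. No continuity is needed for this.

**Lemma 5.3:** If $T$ is not concave on $(0,\infty)$, then for every integer $B\ge1$ there are $\eta>0$, $\ell_0>B\eta$ and $\mu\in R$ such that

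$$T(\ell_0+j\eta)-T(\ell_0)>\mu j\eta\quad\text{for all integers } j \text{ with } 0<|j|\le B.$$

**Proof:** Choose $0<\ell_1<\ell_2<\ell_3$ such that $T(\ell_2)$ lies strictly below the line through the graph of $T$ at $\ell_1$ and $\ell_3$. Let $\mu_0\ge0$ be the slope of this line, and let $Y$ be $T$ minus the line. Choose $\gamma>0$ with $Y(\ell_2)<-\mu_0\gamma$. Because $T$ is nondecreasing, $Y\ge-\mu_0\gamma$ on $[\ell_1,\ell_1+\gamma]$ and on $[\ell_3,\ell_3+\gamma]$.

Put $\eta=\gamma/B$, and consider the finite grid of points $\ell_2+j\eta$, $j$ an integer, that lie in $[\ell_1,\ell_3+\gamma]$. Let $\ell_0$ be the leftmost minimizer of $Y$ on this grid. Then $\ell_1+\gamma<\ell_0<\ell_3$, so the grid contains $\ell_0+j\eta$ for all $|j|\le B$. For $\mu$ slightly smaller than $\mu_0$, the point $\ell_0$ is the unique minimizer of $T(\ell)-\mu\ell$ on the grid. □

**Theorem 5.4:** If the tolling function $T$ is not concave on $(0,\infty)$, then $N_T(2n+1)\ge X(n)$. In particular, $N_T(m)\ge2^{\Omega(m/\log m)}$, and the bound holds on series-parallel networks.

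**Proof:** We use the base-four encoding of Pokutta and Van Vyve (2013). Take a graph attaining $X(n)$, and call its $n'\le n$ nodes and edges *items*. Number the edges $e=1,2,\dots$. Give edge $e$ the weight $w_e=4^e$, and give each node the sum of the weights of its incident edges. Let $W=\sum_e4^e$.

For a binary vector $z$ indexed by the items, no carries occur in the base-four sum $w^Tz$. Thus $w^Tz=W$ if and only if $z_i+z_j+z_e=1$ for every edge $e=\{i,j\}$. The node parts of these solutions are exactly the incidence vectors of the stable sets.

Apply Lemma 5.3 with $B=3W+n'$. The network begins with a link of length $\ell_0-\eta(W+n')>0$. It continues with one pair of parallel links for each item $i$, of lengths $\eta$ and $\eta(1+w_i)$. Let $z_i=1$ indicate use of the second link. The path described by $z$ has length $\ell_0+\eta(w^Tz-W)$, and $|w^Tz-W|\le B$.

Let $\alpha^Tz\le\alpha_0$ be a facet inequality of the stable set polytope, with $\alpha_i=0$ on edge items. Give each link $a$ the travel time $S-\mu l_a$, and subtract $\gamma\alpha_i$ on the second link of item $i$. Here $\gamma>0$ is small, and $S$ is large enough to make all times positive. Up to a constant, the cost of path $r$ is

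$$T(\ell_r)-\mu\ell_r-\gamma\,\alpha^Tz.$$

By Lemma 5.3, for small $\gamma$ the least cost is attained by the paths with $w^Tz=W$ and $\alpha^Tz=\alpha_0$. Each path with $w^Tz=W$ therefore has regret $\gamma(\alpha_0-\alpha^Tz)$. One $\gamma$ works for all the finitely many facets, so a positive multiple of the slack matrix is a regret matrix. Lemma 3.2 and (R2) finish the proof. □

A recent preprint (arXiv:2612.35578) reports extension complexity bounds with a linear exponent for bounded-degree graphs. Any bound $X(n)\ge2^{\Omega(n)}$ turns Theorem 5.4 into $N_T(m)=2^{\Theta(m)}$. Our results do not depend on that preprint.

## CHAPTER 6: CLASSIFICATION OF TOLLING FUNCTIONS

The preceding bounds combine into the main result.

**Theorem 6.1:** Let $T$ be a tolling function that is twice differentiable at all but finitely many points of $(0,\infty)$. Exactly one of the following holds.

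(a) $T$ is a menu of finitely many two-part tariffs, and $N_T(m)=O(m)$.

(b) $T$ is concave but is not such a menu, and $N_T(m)\ge m^{\Omega(\log m)}$.

(c) $T$ is not concave, and $N_T(m)\ge2^{\Omega(m/\log m)}$.

Hence exact link-based systems of polynomial size exist on all networks if and only if (a) holds. The bound in (b) cannot be improved in general, because $N_T(m)=m^{\Theta(\log m)}$ for every tapered tariff.

**Proof:** Case (c) is Theorem 5.4. If $T$ is concave, then it is continuous on $(0,\infty)$ and $T''\le0$ wherever $T''$ exists. If $T''<0$ at some point, then $T$ is not a menu, and Theorem 5.2 gives (b). Otherwise, $T$ is linear on each of the finitely many intervals determined by the exceptional points. It then has the form (2.1), and Theorem 4.1 gives (a). The last claim follows from Theorems 4.5 and 5.2. □

For the two families of Lawphongpanich and Yin (2012), Theorem 6.1 gives a complete answer. The minimum of two pieces with nonnegative coefficients always has exact conditions of size at most $3(m+1)$. Under the usual monotonicity assumptions in Section 3.2, these conditions come from a convex program. A tolling function $T^{max}$ has exact conditions of polynomial size on all networks only when it reduces to a single two-part tariff. In every other case, no system of the form (3.2)–(3.3) and of size $2^{o(m/\log m)}$ can remove the zero duality gap assumption on all networks, whatever auxiliary variables it uses.

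## CHAPTER 7: CONCLUSIONS

This paper studies the size of exact link-based UE conditions of the form (3.2)–(3.3). Among nondecreasing tolling functions that are twice differentiable except at finitely many points, the size is polynomial on all networks precisely for menus of two-part tariffs. Tapered tariffs have conditions of quadratic size on series-parallel networks and of worst-case size $m^{\Theta(\log m)}$ in general. Functions that are not concave require nearly exponential size.

The lower bounds are worst-case statements about exact equilibria and arbitrary positive link lengths. They do not exclude small systems for approximate equilibria, for lengths that are small integer multiples of a common unit, or for particular networks. We also do not determine the exact growth of $N_T(m)$ for every function in case (b) of Theorem 6.1, and we do not classify concave functions with infinitely many kinks.
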